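# Tracking the Convergence of Markov Chains with Re-matched $L$-Lag Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

$L$-lag couplings give computable upper bounds on the distance between the law of a Markov chain Monte Carlo (MCMC) iterate and its target. These bounds measure how quickly two chains meet, which can be far slower than convergence for every lag and every Markovian coupling. We pool the pairs produced by $N$ independent runs and let the chains change partners. Every rule for doing so yields a valid bound, and keeping the original partners gives the theorem of Biswas, Jacob and Vanetti. We show that (i) one optimal re-matching never increases their bound, and recovers the exact 1-Wasserstein distance as $N\to\infty$; (ii) repeated re-matching follows the true total variation distance uniformly in time, up to the delay that nearby chains need to meet, and comes with lower bounds; and (iii) for Metropolis–Hastings algorithms, a large enough fixed $N$ brings the geometric rate of the bound arbitrarily close to the spectral rate. The method uses only draws from the initial distribution and from the coupled kernel.

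## 1 Introduction

An MCMC algorithm stopped after $t$ iterations returns a draw from a distribution $\pi_t$ that differs from the target $\pi$. To choose a burn-in or compare samplers, one would like a computable bound on this error. Biswas et al. (2019) obtain one by coupling a chain with a copy delayed by $L$ steps, following the unbiased estimators of Glynn and Rhee (2014) and Jacob et al. (2020). They point out that their bound is not tight, and they suggest lower bounds and the use of more than two chains as directions for research. Part of the looseness cannot be removed by a better coupled kernel, since for some chains all Markovian couplings are slow (Burdzy and Kendall, 2000; Kumar and Ramesh, 2001).

The sharpest refinement of this bound that we know is due to Craiu and Meng (2022), who use control variates. It coincides with the original total variation (TV) bound whenever it is below one; see Section 2.4. Corenflos and Dau (2025) bound $f$-divergences by averaging importance weights between coupled chains that exchange partners after meeting, which requires evaluating $d\pi/d\pi_0$ up to a constant. Phan et al. (2026) couple many chains with adaptively chosen partners, to improve diagnostics such as that of Johnson (1996). Papp and Sherlock (2022) center empirical Wasserstein distances, and obtain upper bounds given samples from both distributions and an overdispersion condition. To our knowledge, none of these works gives a bound that holds under the assumptions of Biswas et al. and is also proved to follow the true distance.

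We obtain such bounds by re-matching. The unmet pairs of an $L$-lag coupling form a signed measure with mean $\pi-\pi_t$. This measure does not depend on which positive atom is paired with which negative atom, so we are free to pair atoms from different runs that can meet quickly. In a large population, the atoms left without a good partner reflect the difference between $\pi_t$ and $\pi$. The coupled kernel then only has to work locally.

Cancellation of signed particles is an established idea in quantum Monte Carlo (e.g. Booth et al., 2009), and splitting particles to maintain a population is standard. The consistency and monotone bias of empirical Wasserstein distances are also known (see Papp and Sherlock, 2022). Our contribution is the use of these ideas with lagged couplings, and the resulting guarantees.

Section 2 describes the method, states the results, and gives two examples with unbounded gains over every lag and Markovian coupling. Section 3 treats Metropolis–Hastings algorithms. Proofs are in the appendix.

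## 2 Re-matched $L$-lag couplings

Let $K$ be a $\pi$-invariant Markov kernel on a Polish space $\mathcal X$, and let $\pi_t=\pi_0K^t$. Let $\bar K$ be a kernel on $\mathcal X^2$ whose marginals from $(x,y)$ are $K(x,\cdot)$ and $K(y,\cdot)$. In an *$L$-lag run*, $X_0$ and $Y_0$ are independent draws from $\pi_0$, the chain $X$ makes $L$ steps under $K$, and $(X_{u+L},Y_u)_{u\ge0}$ then evolves under $\bar K$. Put
$$\tau=\inf\{u>L:X_u=Y_{u-L}\},\qquad J_t=\max\{0,\lceil(\tau-L-t)/L\rceil\}.$$
For $j\ge1$, we have $J_t\ge j$ exactly when $\tau>t+jL$. In particular $J_0\ge1$.

**Definition 2.1.** (Integral probability metric.) For a class $\mathcal H$ of measurable functions, $d_{\mathcal H}(P,Q)=\sup_{h\in\mathcal H}|P(h)-Q(h)|$.

We fix a measurable $M\geq0$ with $M(x,x)=0$ and $|h(x)-h(y)|\le M(x,y)$ for all $h\in\mathcal H$. For TV, $\mathcal H=\{h:|h|\le1/2\}$ and $M(x,y)=\mathbf 1\{x\ne y\}$. For the 1-Wasserstein distance $d_{\mathrm W}$, $M$ is a metric generating the topology and $\mathcal H$ is the class of 1-Lipschitz functions. The main theorem of Biswas et al. (2019) is
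$$d_{\mathcal H}(\pi_t,\pi)\le B(t):=\mathbb E\Big[\sum_{j=1}^{J_t}M(X_{t+jL},Y_{t+(j-1)L})\Big].\tag{1}$$
For TV and $t\ge1$, $B(t)=\mathbb E[J_t]$. We write $\Delta(t)=d_{\mathrm{TV}}(\pi_t,\pi)$.

The following algorithm maintains a list of pairs $(x_i,y_i)_{i\le n}$ with a common weight $w$.

> **Algorithm 1: Re-matched $L$-lag couplings**
>
> **Initialize.** Perform $N$ independent $L$-lag runs. List the pairs $(X_{jL},Y_{(j-1)L})$, $1\le j\le J_0$, of all the runs. Set $w=1/N$.
>
> **For** $u=0,1,2,\dots$
> 1. *Split (optional).* If $0<n<N$, replace each pair by $\lceil N/n\rceil$ copies and divide $w$ by that number.
> 2. *Re-match.* Permute $y_1,\dots,y_n$.
> 3. *Record* $\hat U(u)=w\sum_iM(x_i,y_i)$ and $\hat\nu_u=w\sum_i(\delta_{x_i}-\delta_{y_i})$.
> 4. *Move* the pairs independently under $\bar K$, with fresh randomness. Delete those whose coordinates are equal.

A *rule* specifies when to split and which permutations to use. These choices may depend measurably on the past and on auxiliary randomness. We write $U(t)=\mathbb E[\hat U(t)]$. The list never grows beyond the larger of $2N$ and its initial length.

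### 2.1 Main results

The next three assumptions are in force throughout.

**Assumption 2.2.** (Marginal convergence.) Every $h\in\mathcal H$ is integrable under $\pi$ and under all $\pi_t$, and $\pi_t(h)\to\pi(h)$. Moreover $B(t)<\infty$ for all $t$.

**Assumption 2.3.** (Meeting.) $\mathbb E[\tau]<\infty$.

**Assumption 2.4.** (Faithfulness.) For every $x$, the measure $\bar K((x,x),\cdot)$ is carried by the diagonal.

The first two follow from the convergence, moment and geometric tail assumptions of Biswas et al., by Hölder's inequality. The third can always be arranged by moving equal states together.

**Theorem 2.5.** (Upper bounds for every rule.) *For every rule, $N\ge1$, $L\geq1$ and $t\ge0$,*
$$d_{\mathcal H}(\pi_t,\pi)\le U(t).$$
*If all the permutations are the identity, then $U(t)=B(t)$.*

To quantify the gain in TV, we describe where the coupling works well.

**Assumption 2.6.** (Local meeting.) There are $m\ge1$, $\alpha\in(0,1]$ and disjoint measurable *cells* $C_1,C_2,\dots$, whose union has probability one under every $\pi_s$, with the following property. A pair started with both coordinates in the same cell meets within $m$ steps of $\bar K$ with probability at least $\alpha$.

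A cell may be a small cube or an entire mode of the target. Section 3 verifies the assumption for Metropolis–Hastings. With $T_k=\mathcal X\setminus(C_1\cup\dots\cup C_k)$, define
$$\beta_k=\sum_{j\ge1}\min\Big\{\mathbb P(J_0\ge j),\ \sup_s\pi_s(T_k)\Big\},\qquad \varepsilon_{k,N}=\beta_k+\sqrt{\frac{3k\,\mathbb E[J_0^2]}{2N}}.$$
If there are only $k$ cells, then $\beta_k=0$. In the TV setting $\beta_k\to0$ in any case (Appendix A.2). Thus $\varepsilon_{k,N}$ can be made arbitrarily small when $\mathbb E[\tau^2]<\infty$. It does not depend on $t$.

Our first rule re-matches only once. For $0\le m\le t$, let $c_m=\bar K^mM$ be the expected cost of a pair after $m$ coupled steps. Never split, and use the identity except at time $t-m$, where the permutation $\sigma$ minimizes $\sum_ic_m(x_i,y_{\sigma(i)})$. Call the resulting bound $U_{N,m}(t)$.

**Theorem 2.7.** (One optimal re-matching.)

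1. *For all $N\ge1$ and $0\le m\le t$,*
$$d_{\mathcal H}(\pi_t,\pi)\le U_{N+1,m}(t)\le U_{N,m}(t)\le B(t).$$
2. *For the 1-Wasserstein distance, $\lim_{N\to\infty}U_{N,0}(t)=d_{\mathrm W}(\pi_t,\pi)$. The same holds for TV on a countable discrete space.*
3. *For TV, under Assumption 2.6, for all $t\geq m$ and $k\ge1$,*
$$U_{N,m}(t)\le\alpha\,\Delta(t-m)+(1-\alpha)\,\mathbb E[J_{t-m}]+\varepsilon_{k,N}.$$

Part 2 removes all the slack in (1), for any lag and any coupling, by solving an assignment problem. For $m\ge1$ the cost $c_m$ is usually unknown. By Theorem 2.5, estimating it from pilot simulations leaves the bound valid.

Our second rule does not use $c_m$. Call a permutation a *cell matching* if each cell that holds $a$ of the $x_i$ and $b$ of the $y_i$ ends up holding $\min(a,b)$ complete pairs. The *repeated rule* splits and applies a cell matching at times $0,m,2m,\dots$, and only moves the pairs at other times.

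The cells also give lower bounds. Let $\hat A_t$ be the union of the cells $C_l$, $l\le k$, with $\hat\nu_t(C_l)>0$, and set
$$\Lambda_k(t)=\mathbb E\big[\pi(\hat A_t)-\pi_t(\hat A_t)\big].$$
This is the expectation of $\hat\nu'_t(\hat A_t)$, where $\hat\nu_t'$ comes from an independent execution of Algorithm 1.

**Theorem 2.8.** (Two-sided bounds, uniformly in time.) *Consider TV and the repeated rule under Assumption 2.6. For all $k,N\geq1$ and $t=im$ with $i\ge0$,*
$$\Lambda_k(t)\le\Delta(t)\le U(t)\le\sum_{a=1}^{i}\alpha(1-\alpha)^{a-1}\Lambda_k(t-am)+(1-\alpha)^i\,\mathbb E[J_0]+\varepsilon_{k,N}.\tag{2}$$
*In particular, for $0\le a\le i$,*
$$U(t)\le\Delta(t-am)+(1-\alpha)^a\,\mathbb E[J_0]+\varepsilon_{k,N}.\tag{3}$$

Once the true distance is below $\delta$, the bound therefore falls below $2\delta+\varepsilon_{k,N}$ within about $m\alpha^{-1}\log(\mathbb E[J_0]/\delta)$ further iterations. The meeting time of the original runs enters this delay only through a logarithm.

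For large $t$ the additive error in (2) dominates. The last result covers that regime with $N$ fixed.

**Assumption 2.9.** (Geometric convergence.) Let $\|\mu\|_*$ denote either $|\mu|(V)$ for a measurable $V:\mathcal X\to[1,\infty)$, or $\|d\mu/d\pi\|_{L^2(\pi)}$. Both $\pi$ and $\pi_0$ have finite norm. There are $A<\infty$ and $\rho\in[0,1)$ such that
$$\|\mu K^n-\mu(\mathcal X)\pi\|_*\le A\rho^n\|\mu\|_*$$
for all $n\ge0$ and all signed measures $\mu$ of finite norm.

For a reversible kernel and the second norm, one can take for $\rho$ the spectral radius of $K$ on the centered functions of $L^2(\pi)$. The algorithm does not use $V$, $A$ or $\rho$.

**Theorem 2.10.** (Geometric rate with a fixed population.) *Suppose that Assumptions 2.6 and 2.9 hold. Suppose also that $M(x,y)\le f(x)+f(y)$, where $f$ is a multiple of $V$ for the first norm, or $f\in L^2(\pi)$ for the second. For every $\theta$ with*
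$$\max\{\rho,(1-\alpha)^{1/m}\}<\theta<1,$$
*there are $N_0,C<\infty$ such that the repeated rule satisfies*
$$d_{\mathcal H}(\pi_t,\pi)\le U(t)\le C\theta^t\qquad\text{for all }N\ge N_0,\ t\ge0.$$

The condition on $M$ always holds for TV. With the second norm, it holds for $d_{\mathrm W}$ when $\pi$ has a second moment. Although $\tau$ is only assumed to have a finite mean, the bound decays geometrically.

Here is the idea of the proofs. Splitting, re-matching and deletion leave the signed measure unchanged, and a move transforms it by $K$ on average. Hence $\hat\nu_t$ has mean $\pi-\pi_t$, which gives Theorem 2.5. A cell matching places all the weight within cells, apart from an excess $\sum_l\hat\nu_t(C_l)_+$. A martingale argument shows that this excess is at most $\Delta(t)+\varepsilon_{k,N}$ on average, whatever the earlier permutations were. A fraction $\alpha$ of the remaining weight disappears in each round. Finally, splitting makes the noise added in a round proportional to the surviving weight, which leads to Theorem 2.10.

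### 2.2 Stylized examples

#### 2.2.1 A bimodal target in any dimension

Let $\phi_\pm=\mathcal N(\pm v,I_d)$ with $v\ne0$, and let $\pi=(\phi_++\phi_-)/2$. The data augmentation sampler draws the label $+$ with probability $s(x)=(1+e^{-2v\cdot x})^{-1}$, and then draws from the component with the chosen label. Start from $\pi_0=(\delta_v+\delta_{-v})/2$. By symmetry $\pi_1=\pi$, so $\Delta(t)=0$ for $t\ge1$.

For any lag, $X_L$ and $Y_0$ lie on opposite sides of the hyperplane $v^\perp$ with probability $1/2$. A stationary step crosses this hyperplane with probability at most $2\Phi(-|v|)$, where $\Phi$ is the standard Normal distribution function. A step from $\pm v$ crosses it with probability at most $(1+e^{2|v|^2})^{-1}+\Phi(-|v|)$. Both quantities are at most $e^{-|v|^2/2}$. Hence, for every $L$ and every $\bar K$,
$$B(t)\ge\mathbb P(\tau>t+L)\ge\tfrac12-2te^{-|v|^2/2},\qquad t\geq1.$$
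The bound (1) cannot fall below $1/4$ before time $e^{|v|^2/2}/8$.

Now couple the labels with a common uniform variable. Draw the same point when they agree, and independent points otherwise. The half-spaces $\{s\ge1/2\}$ and $\{s<1/2\}$ satisfy Assumption 2.6 with $m=1$ and $\alpha=1/2$. The law of $\tau-L$ has geometric tails and does not depend on $L$, so $\mathbb E[J_0^2]\le2$ for large $L$. Then (2) gives
$$U(t)\le(1+\sqrt2)\,2^{-t}+\sqrt{6/N}.$$
With $N=250$ we get $U(5)<1/4$, for all $d$ and $v$. The initial runs still have to cross between the modes, so the gain is in the certified burn-in and not in simulation time.

#### 2.2.2 A chain for which all Markovian couplings have the wrong rate

Let $p\ge5$ be prime. From $(a,b)\in\mathbb Z_p^2$, move to $(c,ac-b)$ with $c$ uniform. This kernel is symmetric, so we take $\pi$ uniform. Let $\pi_0$ be a point mass. Distinct states have at most one common successor, so they meet with probability at most $1/p$ per step. Also $\mathbb P(X_L=Y_0)\le1/p$. For every $L$ and every $\bar K$, therefore,
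$$B(t)\ge(1-1/p)^{t+1}.$$

Two steps lead to $(a',b+c(a'-a))$, with $a'$ and $c$ independent and uniform. The second coordinate is uniform whenever $a'\ne a$, so $\Delta(2)\le1/p$ from any start. Thus $K^2$ contracts TV by a factor $2/p$, and Assumption 2.9 holds with $V=1$ and $\rho=\sqrt{2/p}$.

Move the chains independently until they meet, and take singletons as cells, so that $m=\alpha=1$. For large $N$, Theorem 2.8 gives $U(3)<1/4$, and Theorem 2.10 gives any rate above $\sqrt{2/p}$. As $p$ grows this threshold tends to zero, while the best rate available from (1) tends to one.

### 2.3 Choice of cells and of $N$

On $\mathbb R^d$ one does not need to choose a mesh size. We can use a hierarchical matching, in the spirit of Ajtai et al. (1984). Start with dyadic cubes small enough to separate all distinct atoms, and form as many pairs as possible in each cube. Repeat with the leftover atoms in the parent cubes, up to side length one, and pair the rest arbitrarily. After a cube is processed, its leftover atoms all have the same sign. This *dyadic rule* is thus a cell matching for every partition into dyadic cubes of side at most one.

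By (3), $N$ should be of the order of the number of cells, which can be exponential in the dimension. Up to a logarithm, no method with the same access to the chain avoids this.

**Proposition 2.11.** (Number of runs.) *There are absolute constants $c,\epsilon>0$ with the following property. For all large $k$ and all $t\ge1$, there are $K$, $\bar K$ and $L$ on $\{1,\dots,k\}$ such that $\mathbb E[J_0^2]\le6$ for every $\pi_0$. If a statistic $S$, computed from $n$ draws of $\pi_0$ and unlimited use of $\bar K$, satisfies*
$$\mathbb E[S^2]\le6,\qquad\Delta(t)\le\mathbb E[S]\le\Delta(0)+\epsilon\qquad\text{for every }\pi_0,$$
*then $n\ge ck/\log k$.*

With singleton cells, (3) shows that $S=\hat U(t)$ meets these requirements with $n=2N=O(k)$.

### 2.4 Comparison with bounds based on meeting times

Fix $t\ge1$ and put $p_j=\mathbb P(J_t\ge j)$, so that $B(t)=\sum_jp_j$ for TV. The bound of Craiu and Meng (2022, equation (2.10)) is $\sum_{j\ge1}\min(p_j,1-p_{j+1})$. If $p_1+p_2\le1$, it equals $B(t)$. Otherwise, let $i$ be the last index with $p_i+p_{i+1}>1$. The terms of indices $i$ and $i+1$ then add up to one. The two bounds therefore agree after truncation at one, and both examples above apply to the Craiu–Meng bound.

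In fact, no valid bound that depends only on $t$, $L$ and the law of $J_t$ can gain more than a constant factor.

**Proposition 2.12.** (Limits of meeting times.) *Let $L,t\ge1$, and let $(p_j)$ be a nonincreasing summable sequence in $[0,1]$. There are a chain and a coupling satisfying Assumptions 2.2–2.4 for TV, with $\mathbb P(J_t\ge j)=p_j$ for all $j\geq1$ and*
$$\Delta(t)=1-\prod_{j\ge1}(1-p_j)\ge(1-e^{-1})\min\{1,B(t)\}.$$

## 3 Application to Metropolis–Hastings algorithms

Suppose that $K$ proposes $z$ from a jointly measurable density $q_x(z)$, relative to a $\sigma$-finite measure. It accepts with a measurable probability $a_x(z)$ and otherwise stays at $x$. Put $p_x=q_xa_x$, and let $r(x)=1-\int p_x$ be the rejection probability. We use the same coupling as Biswas et al. (2019): any maximal coupling of the proposals, followed by a common uniform variable for the two decisions.

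**Proposition 3.1.** (Local meeting.) *Suppose that $r\le\bar r<1$ on a set of probability one under every $\pi_s$. Then, for every $m\ge1$ and $\alpha\in(0,1-\bar r^m)$, there are cells satisfying Assumption 2.6. If $\mathcal X=\mathbb R^d$, $r\le\bar r$ everywhere, and $x\mapsto(q_x,p_x)$ is continuous in $L^1$, the cells can be dyadic cubes of side at most one.*

When $\mathbb E[\tau^2]<\infty$, combining this with Theorem 2.7 gives, for $1\leq m\leq t$,
$$\Delta(t)\le\lim_{N\to\infty}U_{N,m}(t)\le\Delta(t-m)+\bar r^m\,\mathbb E[J_{t-m}].$$
Consider a kernel without rejections, such as the unadjusted Langevin algorithm with $\pi$ its invariant law. For $m=1$ the limit lies between $\Delta(t)$ and $\Delta(t-1)$, so it determines the mixing time to within one iteration.

For geometric rates, rejections cost nothing, because they also slow down the chain itself.

**Corollary 3.2.** (Spectral rate.) *Suppose that $\pi$ has no atoms, that Assumption 2.9 holds, and that $M$ is as in Theorem 2.10. For every $\theta\in(\rho,1)$, there are cells and $N_0,C<\infty$ such that the repeated rule with $m=1$ gives*
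$$d_{\mathcal H}(\pi_t,\pi)\le U(t)\le C\theta^t\qquad\text{for all }N\ge N_0,\ t\ge0.$$
*For Gaussian random walk Metropolis–Hastings with a positive continuous target density on $\mathbb R^d$, the dyadic rule achieves this for every such $\theta$.*

When $K$ is reversible and $\rho$ is its spectral radius, the threshold is optimal for TV. Indeed, if $0<\theta<\theta'<\rho$, then by density some centered $g$ with $|g|\le1$ has spectral mass outside $[-\theta',\theta']$. For $\pi_0=(1+g)\pi$ we get $2\Delta(2t)\ge\pi(g\,K^{2t}g)\ge c(\theta')^{2t}$ with $c>0$. No valid bound can then decay like $\theta^t$.

## 4 Discussion

Re-matching makes the $L$-lag bound depend on the convergence of the chain and on the local behavior of the coupling. It requires no new coupled kernel, and the initial distribution may be singular with respect to the target.

There are limitations. Like (1), the bounds hold in expectation and must be estimated by simulation. On continuous spaces we recover TV only up to a delay. We prove $U\le B$ for the rule of Theorem 2.7 but not for the repeated rule, so with that rule one should take the smaller of the two bounds. We have not optimized $N_0$ in Theorem 2.10, and we report no numerical experiments. In high dimension, we expect gains mainly when a moderate number of cells captures the obstacles to meeting, as in Section 2.2.1. Learning such cells from pilot runs preserves validity, and is a natural next step.

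## A Proofs

At step 3 of time $u$, define
$$\hat\mu_u^+=w\sum_i\delta_{x_i},\qquad\hat\mu_u^-=w\sum_i\delta_{y_i},\qquad\hat\mu_u=\hat\mu_u^++\hat\mu_u^-,\qquad\hat W_u=\hat\mu_u^+(\mathcal X).$$
Put $\mu_u=\mathbb E[\hat\mu_u]$ and $W_u=\mathbb E[\hat W_u]$. Then $\mu_u(\mathcal X)=2W_u$, $W_0=\mathbb E[J_0]$, and $\hat W_u$ is nonincreasing. The measure $\mu_0$ does not depend on $N$.

Let $\mathcal F_u$ contain everything up to the re-matching at time $u$, inclusive. Steps 1 and 2 leave $\hat\mu^\pm_u$ unchanged. In step 4 each coordinate moves under $K$, and deletion removes the same measure from both sides. Hence
$$\mathbb E[\hat\mu^\pm_{u+1}\mid\mathcal F_u]\le\hat\mu_u^\pm K,\qquad\mathbb E[\hat\nu_{u+1}\mid\mathcal F_u]=\hat\nu_uK.\tag{4}$$

### A.1 Proof of Theorem 2.5

Let $h\in\mathcal H$. The initial list is finite and $\pi_s(|h|)<\infty$ for all $s$, so $\hat\mu_0(K^t|h|)<\infty$ almost surely. Iterate (4), first for truncations of $h$, and apply conditional dominated convergence. This gives $\mathbb E[\hat\nu_t(h)\mid\mathcal F_0]=\hat\nu_0(K^th)$. Since $|\hat\nu_t(h)|\le\hat U(t)$,
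$$|\hat\nu_0(K^th)|\le\mathbb E[\hat U(t)\mid\mathcal F_0].\tag{5}$$

By faithfulness, $\hat\nu_0(K^th)$ is the average of $N$ copies of
$$\sum_{j\ge1}\big\{K^th(X_{jL})-K^th(Y_{(j-1)L})\big\}.$$
The $j$th term is at most $c_t(X_{jL},Y_{(j-1)L})$ in absolute value. By the Markov property,
$$\sum_{j\ge1}\mathbb E\big[c_t(X_{jL},Y_{(j-1)L})\big]=\sum_{j\ge1}\mathbb E\big[M(X_{t+jL},Y_{t+(j-1)L})\big]=B(t)<\infty.\tag{6}$$
We may thus take expectations term by term. The series telescopes, giving
$$\mathbb E[\hat\nu_0(K^th)]=\pi(h)-\pi_t(h).\tag{7}$$
Taking expectations in (5), and then the supremum over $h$, proves the bound.

With identity permutations, splitting leaves the measure $w\sum_i\delta_{(x_i,y_i)}$ unchanged. Deleted pairs would have had zero cost at all later times. So $U(t)$ is the left side of (6). ∎

### A.2 The excess weight

Consider TV, under Assumption 2.6, and define
$$\hat R_t=\hat\mu_t^+(T_k)+\sum_{l\le k}\hat\nu_t(C_l)_+.$$
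After a cell matching at time $t$, the pairs that do not lie within a cell have total weight at most $\hat R_t$. Here $c_m(x,y)$ is the probability of not meeting within $m$ steps. It is at most $1-\alpha$ within a cell and at most one otherwise. A cell matching therefore achieves
$$w\sum_ic_m(x_i,y_i)\le(1-\alpha)\hat W_t+\alpha\hat R_t.\tag{8}$$

**Lemma A.1.** *For every rule and every $t$, $\ \mathbb E[\hat R_t]\le\Lambda_k(t)+\varepsilon_{k,N}\le\Delta(t)+\varepsilon_{k,N}$.*

*Proof.* We may assume $\mathbb E[J_0^2]<\infty$. By (4),
$$\mathbb E[\hat\mu_t^+(T_k)]\le\sum_{j\ge1}\mathbb E\big[\mathbf 1\{J_0\ge j\}K^t(X_{jL},T_k)\big]\le\beta_k.$$

Fix a cell $C$ and put $g_u=K^{t-u}\mathbf 1_C$. By (4) and (7), $(\hat\nu_u(g_u))_{u\le t}$ is a martingale with mean $(\pi-\pi_t)(C)$. Given $\mathcal F_u$, the pairs move independently and $w\le1/N$. Using $\operatorname{Var}(Z-Z')\le2\operatorname{Var}Z+2\operatorname{Var}Z'$ within each pair, we get
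$$\operatorname{Var}\big(\hat\nu_{u+1}(g_{u+1})\mid\mathcal F_u\big)\le\frac2N\,\hat\mu_u\big(K(g_{u+1}^2)-g_u^2\big).$$
The integrand is nonnegative and $\mu_u\le\mu_0K^u$. So the expected conditional variances add up to at most
$$\frac2N\sum_{u<t}\big\{\mu_0K^{u+1}(g_{u+1}^2)-\mu_0K^u(g_u^2)\big\}\le\frac2N\,\mu_0K^t(C).$$

The vector of initial values $(\hat\nu_0K^t(C_l))_{l\le k}$ is an average of $N$ i.i.d. vectors. Each is the difference of two nonnegative vectors with sums at most $J_0$, so its squared Euclidean norm is at most $2J_0^2$. Altogether,
$$\sum_{l\le k}\operatorname{Var}\big(\hat\nu_t(C_l)\big)\le\frac{4\mathbb E[J_0]+2\mathbb E[J_0^2]}N\le\frac{6\mathbb E[J_0^2]}N.$$

Put $Z_l=\hat\nu_t(C_l)-(\pi-\pi_t)(C_l)$. Then
$$\sum_{l\le k}\hat\nu_t(C_l)_+=\hat\nu_t(\hat A_t)\le(\pi-\pi_t)(\hat A_t)+\sum_{l\le k}(Z_l)_+.$$
Since $Z_l$ is centered, $\mathbb E[(Z_l)_+]=\frac12\mathbb E|Z_l|$. By Cauchy–Schwarz, the last sum has mean at most $\frac12\sqrt{6k\mathbb E[J_0^2]/N}$. Finally, $\Lambda_k(t)\le\Delta(t)$ by the definition of TV. ∎

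To see that $\beta_k\to0$, note that $\Delta(s)\le\mathbb E[J_s]\to0$. The cells therefore also have total probability one under $\pi$. We have $\pi_s(T_k)\le\pi(T_k)+\Delta(s)$, and $\pi_s(T_k)\to0$ for each fixed $s$. Hence $\sup_s\pi_s(T_k)\to0$, and dominated convergence applies.

### A.3 Proof of Theorem 2.7

*Part 1.* Just before the re-matching, the list is the union of $N$ i.i.d. sublists, one for each run. Let $\mathcal T_N$ be its minimal assignment cost for $c_m$. Then $U_{N,m}(t)=\mathbb E[\mathcal T_N]/N$. Theorem 2.5 and comparison with the identity give the two outer inequalities.

Now take $N+1$ sublists. Leave out each in turn, choose an optimal permutation matrix for the others, and pad it with zeros. The sum of these $N+1$ matrices, divided by $N$, is doubly stochastic. By Birkhoff's theorem it is a convex combination of permutation matrices, so its cost is at least $\mathcal T_{N+1}$. Thus $\mathbb E[\mathcal T_{N+1}]\le(N+1)\mathbb E[\mathcal T_N]/N$, which is the middle inequality.

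*Part 2.* Give the finitely supported signed measures of mass zero the norm $\|\nu\|=\sup_{h\in\mathcal H}\nu(h)$, and let $\mathbb B$ be the completion. It is separable because $\mathcal X$ is. Each $h\in\mathcal H$ extends to a functional of norm at most one, and the formula for the norm extends to $\mathbb B$ by continuity. Kantorovich–Rubinstein duality and Birkhoff's theorem give $\hat U(t)=\|\hat\nu_t\|$.

The measure $\hat\nu_t$ is the average of $N$ i.i.d. copies of a random element $D$ of $\mathbb B$. By Appendix A.1, $\mathbb E\|D\|\le B(t)<\infty$ and $\mathbb E[D(h)]=\pi(h)-\pi_t(h)$. Hence $\|\mathbb E[D]\|=d_{\mathrm W}(\pi_t,\pi)$.

In a separable Banach space, averages of i.i.d. elements with integrable norm converge almost surely to their mean (Ledoux and Talagrand, 1991, Chapter 7). By uniform integrability they also converge in mean, which proves the claim. On a countable space, TV is the Wasserstein distance of the discrete metric.

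*Part 3.* The optimal permutation does at least as well as a cell matching. No earlier re-matching has occurred, so $W_{t-m}=\mathbb E[J_{t-m}]$. Apply (8) and Lemma A.1 at time $t-m$. ∎

### A.4 Proof of Theorem 2.8

The first two inequalities in (2) have been proved. Under the repeated rule, (8) gives
$$W_{(i+1)m}\le(1-\alpha)W_{im}+\alpha\,\mathbb E[\hat R_{im}].\tag{9}$$
Insert Lemma A.1, iterate from $W_0=\mathbb E[J_0]$, and use $U(im)\le W_{im}$. This proves (2). For (3), iterate only over the last $a$ rounds. Then use $W_{t-am}\le\mathbb E[J_0]$ and the fact that $\Delta$ is nonincreasing. ∎

### A.5 Proof of Theorem 2.10

Both norms satisfy $|\mu|(\mathcal X)\le\|\mu\|_*$, and $\|\mu\|_*\le\|\mu'\|_*$ whenever $|\mu|\le|\mu'|$. With $A_1=A+\|\pi\|_*$, we also have $\|\mu K^n\|_*\le A_1\|\mu\|_*$.

In this proof, a subscript $i$ on $\mu$, $\hat\nu$, $\hat W$ or $W$ refers to time $im$. Put
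$$P=K^m,\qquad\lambda=\rho^m,\qquad\gamma=\theta^m>\max(\lambda,1-\alpha),\qquad F_i=\|\mu_i\|_*.$$
Then $\mu_{i+1}\le\mu_iP$ and $2W_i\le F_i$. For an integer $I$, define
$$\mathsf W=\sum_{i=0}^I\gamma^{-i}W_i,\qquad\mathsf F=\sum_{i=0}^I\gamma^{-i}F_i.$$
We will bound these sums uniformly in $I$.

*Step 1: the initial norm is finite.* Let $\eta_j=\mathbb P(X_{jL}\in\cdot\,,\tau>jL)$ and $j'=\lceil j/2\rceil$. The Markov property gives $\eta_j\le\eta_{j'}K^{(j-j')L}$, and $\eta_{j'}\le\pi_{j'L}$. Hence
$$\|\eta_j\|_*\le\|\pi\|_*\,\mathbb P(\tau>j'L)+AA_1\rho^{(j-j')L}\|\pi_0\|_*,$$
which is summable in $j$. The same argument applies to $Y_{(j-1)L}$. So $F_0<\infty$, and $F_i\le A_1F_0$ for all $i$.

*Step 2: the norm is controlled by the mass.* Choose $n_0\geq1$ with $A\lambda^{n_0}\le\gamma^{n_0}/2$. For $i\ge n_0$,
$$F_i\le\|\mu_{i-n_0}P^{n_0}\|_*\le2\|\pi\|_*W_{i-n_0}+\tfrac12\gamma^{n_0}F_{i-n_0}.$$
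Multiply by $\gamma^{-i}$, sum, and absorb $\mathsf F/2$ on the left. This gives
$$\mathsf F\le D_1(1+\mathsf W),\tag{10}$$
where $D_1$ does not depend on $I$, $N$ or $k$.

*Step 3: the mass outside the first $k$ cells.* For any $n\geq1$ and $i\ge n$,
$$\mu_i(T_k)\le\mu_{i-n}P^n(T_k)\le\big(\pi(T_k)+A\lambda^n\big)F_{i-n}.\tag{11}$$
For $i<n$ we use $\mu_i(T_k)\le2W_0$.

*Step 4: the imbalance in a cell.* Fix a cell $C$ and put $g_a=P^a\mathbf 1_C-\pi(C)$. For a positive measure $\mu$, apply Assumption 2.9 to $\mu'=\operatorname{sign}(g_a)\mu$:
$$\mu(|g_a|)=\big(\mu'P^a-\mu'(\mathcal X)\pi\big)(C)\le A\lambda^a\|\mu\|_*.\tag{12}$$
Since $\hat\nu_i$ has mass zero,
$$\hat\nu_i(C)=\hat\nu_0(g_i)+\sum_{s<i}\xi_{s,i-1-s},\qquad\xi_{s,a}:=\hat\nu_{s+1}(g_a)-\hat\nu_s(Pg_a).$$

We bound $\xi_{s,a}$ in two ways. Condition on $\mathcal F_{sm}$. If the list is empty, then $\xi_{s,a}=0$. Otherwise, after splitting, it has $n'\ge N$ pairs of weight $\hat W_s/n'$. The oscillation of $g_a$ is at most one. So $\xi_{s,a}$ is $\hat W_s/n'$ times a sum of $n'$ independent centered variables, each of variance at most one. It follows that
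$$\mathbb E|\xi_{s,a}|\le W_s/\sqrt N\le F_s/\sqrt N.$$
On the other hand, by (4) and (12),
$$\mathbb E|\xi_{s,a}|\le2\mu_sP(|g_a|)\le2AA_1\lambda^aF_s.$$
With $b_a=\min(N^{-1/2},2AA_1\lambda^a)$, we conclude that
$$\mathbb E|\hat\nu_i(C)|\le A\lambda^iF_0+\sum_{s<i}b_{i-1-s}F_s.\tag{13}$$

*Step 5: conclusion.* The recursion (9) concerns only the total weight, so it holds for any $M$. Insert (11) and (13) into it, multiply by $\gamma^{-i}$, and sum over $i<I$. We obtain
$$(\gamma-1+\alpha)\mathsf W\le D_2+\kappa\,\mathsf F,\qquad\kappa=\gamma^{-n}\big(\pi(T_k)+A\lambda^n\big)+k\sum_{a\ge0}\gamma^{-a-1}b_a,$$
where
$$D_2=\gamma W_0+2W_0\sum_{i<n}\gamma^{-i}+\frac{kAF_0}{1-\lambda/\gamma}$$
does not depend on $I$ or $N$.

We can make $\kappa$ arbitrarily small. First choose $n$ so that $A(\lambda/\gamma)^n$ is small. Next choose $k$ so that $\gamma^{-n}\pi(T_k)$ is small, which is possible because $\pi_s\to\pi$ in TV. Finally, the series tends to zero as $N\to\infty$ by dominated convergence, since $\lambda<\gamma$.

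Thus $\kappa D_1\le(\gamma-1+\alpha)/2$ for all $N\ge N_0$. By (10), $\mathsf W$ and $\mathsf F$ are then bounded uniformly in $I$ and $N\ge N_0$. In particular $F_i\le D_3\gamma^i$ for a constant $D_3$. For $t=im+s$ with $0\le s<m$,
$$U(t)\le\mu_iK^s(f)\le D_fA_1F_i\le C\theta^t,$$
where $D_f$ is $\sup(f/V)$ or $\|f\|_{L^2(\pi)}$, according to the norm. ∎

### A.6 Proof of Proposition 2.11

We use the following lower bound (Valiant and Valiant, 2011; see also Jiao et al., 2018). There are $c_0>0$ and $\epsilon_0\in(0,1)$ such that, for large $k$, estimating the TV distance between an arbitrary law on $\{1,\dots,k\}$ and the uniform law, to accuracy $\epsilon_0$ with probability at least $0.9$, requires at least $c_0k/\log k$ independent draws.

Set $\epsilon=\epsilon_0/2$ and $\eta=\epsilon/t$. Let $K$ stay put with probability $1-\eta$ and otherwise draw a uniform state. Under $\bar K$, both chains use the same coin and the same uniform state. Choose $L$ with $(1-\eta)^L\le1/2$. Then $\mathbb P(J_0\ge j)\le2^{1-j}$, so $\mathbb E[J_0^2]\le6$.

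We have $\Delta(t)=(1-\eta)^t\Delta(0)\ge\Delta(0)-\epsilon$, and therefore $|\mathbb E[S]-\Delta(0)|\le\epsilon$. By Chebyshev's inequality, the average of $R=\lceil60/\epsilon^2\rceil$ independent copies of $S$ is within $\epsilon_0$ of $\Delta(0)$ with probability at least $0.9$. Since $\bar K$ does not depend on $\pi_0$, this forces $Rn\ge c_0k/\log k$. ∎

### A.7 Proof of Proposition 2.12

Set $f(a)=1$ for $0\le a<t$, and $f(a)=1-(1-p_j)^{1/L}$ for $t+(j-1)L\le a<t+jL$. This sequence is nonincreasing and summable. The states are the finite subsets of $\{a:f(a)>0\}$. In one step, each element $a$ independently becomes $a+1$ with probability $f(a+1)/f(a)$, and is otherwise removed. The element $0$ is then added. The chain starts from the empty set.

Under $\pi_u$, each $a<u$ is present independently with probability $f(a)$, and no other element is present. Under the invariant law $\pi$, each $a\ge0$ is present independently with probability $f(a)$. Removing the elements $a\ge u$ maps $\pi$ to $\pi_u$, and $\pi_u$ gives no mass to sets containing such an element. Hence
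$$\Delta(u)=1-\prod_{a\ge u}(1-f(a)).$$
This tends to zero, and it equals $1-\prod_j(1-p_j)$ at $u=t$.

Couple the chains by using the same coin for an element present in both states. By induction, $X_{u+L}$ and $Y_u$ agree below $u$. They therefore differ exactly when $X_{u+L}$ intersects $[u,u+L)$. For $u=t+(j-1)L$ this has probability $p_j$. Thus $\mathbb P(J_t\ge j)=p_j$, and $\mathbb E[\tau]<\infty$. Finally,
$$1-\prod_j(1-p_j)\ge1-e^{-B(t)}\ge(1-e^{-1})\min\{1,B(t)\}.\qquad∎$$

### A.8 Proofs of Proposition 3.1 and Corollary 3.2

*Proposition 3.1.* Choose $\delta>0$ with $\bar r^m+4m\delta\le1-\alpha$. The map $x\mapsto(q_x,p_x)$ is measurable with values in the separable space $L^1\times L^1$. We can therefore partition $\{r\le\bar r\}$ into countably many measurable cells on which
$$\|q_x-q_y\|_1\le\delta,\qquad\|p_x-p_y\|_1\le\delta.$$
In the continuous case, take the maximal dyadic cubes of side at most one with this property.

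Let $x,y$ be in the same cell. Under a maximal coupling, the common proposal has sub-density $\min(q_x,q_y)$. The probability $s$ that both chains accept a common proposal thus satisfies
$$s=\int\min(q_x,q_y)\min(a_x,a_y)\ge\int\big\{\min(p_x,p_y)-|q_x-q_y|\big\}\ge1-r(x)-2\delta.$$
Likewise $s\ge1-r(y)-2\delta$. The probability that some chain accepts, without both accepting a common proposal, is then at most
$$(1-r(x)-s)+(1-r(y)-s)\le4\delta.$$
Both chains reject with probability at most $\bar r$, and in that case the pair is unchanged. The probability of not meeting within $m$ steps is therefore at most $\bar r^m+4m\delta\le1-\alpha$. ∎

*Corollary 3.2.* We first show that $r\le\rho$ on a set of probability one under every $\pi_s$.

For the first norm, $\delta_xK^n-\pi$ has an atom of mass at least $r(x)^n$ at $x$. So $r(x)^n\le A\rho^n$ for all $n$, and $r\le\rho$ everywhere.

For the second norm, let $b>0$ satisfy $\pi(r>b)>0$. Since $\pi$ has no atoms, there are sets $E\subset\{r>b\}$ of arbitrarily small positive measure. For $\mu=\pi(\cdot\mid E)$, we have $\mu K^n\ge b^n\mu$ and $\|\mu\|_*=\pi(E)^{-1/2}$. Assumption 2.9 gives $b^n\le A\rho^n+\pi(E)^{1/2}$. Letting $\pi(E)\to0$ and then $n\to\infty$ shows that $b\le\rho$. So $r\le\rho$ holds $\pi$-almost everywhere, and every $\pi_s$ is absolutely continuous with respect to $\pi$.

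Now choose $\alpha$ with $\rho<1-\alpha<\theta$. Apply Proposition 3.1 with $m=1$ and $\bar r=\rho$, and then Theorem 2.10.

For Gaussian random walk proposals and a positive continuous target density, $x\mapsto q_x$ is continuous in $L^1$ and $a_x(z)$ is continuous in $x$. By dominated convergence, $x\mapsto p_x$ is continuous in $L^1$. Thus $r$ is continuous, and $r\le\rho$ everywhere because $\pi$ has full support. The cells can then be taken to be dyadic cubes, and the dyadic rule is a cell matching for them. ∎
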